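\documentclass[final,hidelinks]{siamart250211}
\usepackage{mathtools,amssymb,amsfonts,algorithm,algorithmic}
\providecommand{\R}{\mathbb{R}}
\providecommand{\E}{\mathbb{E}}
\providecommand{\tr}{\mathrm{tr}}
\providecommand{\diag}{\mathrm{diag}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newtheorem{rmk}{Remark}[section]

\title{Beyond Repeated Sketching: The Matrix--Vector Complexity of Low-Rank + Diagonal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many matrix--vector products are needed to recover a symmetric $n\times n$ matrix that is diagonal plus rank $k$. The answer is the smaller of $n$ and $k+\lfloor(1+\sqrt{8k+1})/2\rfloor$, the number in Ledermann's 1937 bound for factor analysis. The count is exact unless $k+1$ is a triangular number, in which case it is correct to within one. A single Gaussian sketch attains it for every matrix in the class, and no adaptive method does better. The optimal decoder is algebraic, so we also give efficient ones. Linear algebra recovers every such matrix from $2k+1$ products, and a generic one of large dimension from $k+2$. For incoherent factors, an alternating iteration on one sketch with $k+O(\log k)$ columns converges linearly from any starting diagonal. It needs neither an eigenvalue gap nor the diagonal of the matrix, and its error under model misspecification is independent of $n$. For block-diagonal corrections with blocks of fixed size $b$, the complexity is $k+\sqrt{(b+1)k}+O(1)$.
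\end{abstract}

\section{Introduction}
A symmetric matrix is low-rank plus diagonal (LRPD) if it equals $D+L$, with $D$ diagonal and $L$ of rank at most $k$. Covariance matrices in factor analysis have this form, and it is a common model for Hessians and kernel matrices. In large problems the matrix is often available only through products $x\mapsto Ax$. Each summand alone is then easy to learn, since one product determines $D$ and $k$ random products determine $L$. This paper determines the cost of learning their sum.

Our starting point is the work of Yeon and Anitescu~\cite{yeon}. They alternate between a low-rank step and a diagonal step, and observe that a Nystr\"om version of this scheme reaches machine precision with few products per iteration. As stated, that version reads $\diag(A)$ and draws a new sketch in every iteration. Its analysis covers a single iterate and leaves convergence open. Fernandez et al.~\cite{sketchlord} fit both summands by minimizing a nuclear norm over a sketch, with good empirical results. Query counts are known for several other structures~\cite{halikias,fixedsparsity}, and the general method of~\cite{amsel}, applied to a discretization of the LRPD class, uses roughly $\sqrt{nk}$ products. When all entries of $A$ are known, identifiability of $D$ is classical~\cite{ledermann,andersonrubin,shapiro,bekker}. A semidefinite program then finds $D$ for incoherent factors~\cite{saunderson}, while minimizing the number of factors is NP-hard in general~\cite{tuncel}. We know of no earlier determination of the query complexity of the LRPD class.

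For $k\ge1$, let $r$ be the largest integer with $r(r+1)/2\le k$, and put
\begin{equation}\label{eq:ell}
\ell(k)=k+r+1=k+\Bigl\lfloor\frac{1+\sqrt{8k+1}}2\Bigr\rfloor .
\end{equation}
This is the largest order at which $k$-factor covariance matrices fill an open set of symmetric matrices~\cite{ledermann,shapiro}, so $\ell(k)$ products are needed already when $n=\ell(k)$. Our main result, Theorem~\ref{thm:exact}, says that larger matrices are no harder, however degenerate their factors are, up to one extra product when $k+1$ is triangular. The proof reduces the question to linear spaces of symmetric matrices. In such a space, each random product reveals strictly fewer parameters than the previous one, which explains the triangular numbers in~\eqref{eq:ell}.

The decoder behind this result uses exact real algebra, and we do not claim that it runs in polynomial time. For computation we introduce an alternating iteration that reuses one sketch. Theorem~\ref{thm:alt} proves that it converges globally and is stable under noise, with only $O(\log k)$ columns beyond the rank when the factors are sufficiently incoherent. Some hypothesis is unavoidable here, since $\ell(k)-k\approx\sqrt{2k}$. The theorem concerns this new iteration and not the unmodified algorithm of~\cite{yeon}.

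Section~2 treats exact recovery. Section~3 analyzes the iteration. Section~4 applies the results to random factor models and to block-diagonal corrections, and the appendix contains the probabilistic estimates.

\section{Exact low-rank plus diagonal (LRPD) recovery}

Let $\mathcal A_{n,k}$ be the set of symmetric $n\times n$ matrices $D+L$ with $D$ diagonal and $\rank L\le k$. Let $\mathcal A^+_{n,k}$ be the subset with $D,L\succeq0$. The goal is to recover the matrix $A$, since its decomposition need not be unique. Arithmetic is exact in this section, and a Gaussian vector or matrix has independent standard normal entries. We begin with two explicit decoders, explain why neither settles the question, and then prove the main theorem.

Both decoders use the Nystr\"om identity. If $K=VSV^\top$, where $S$ is invertible and $H=V^\top X$ has full row rank, then $(H^\top SH)^\dagger=H^\dagger S^{-1}(H^\dagger)^\top$, and so
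\begin{equation}\label{eq:nys}
K=KX\,(X^\top KX)^\dagger X^\top K .
\end{equation}
The first decoder applies the displacement-rank idea of Kailath, Kung, and Morf~\cite{kailath}.

\begin{proposition}[Two polynomial-time decoders]\label{prop:fast}
Let $A=D+L\in\mathcal A_{n,k}$.
\begin{enumerate}
\item With probability one, $A$ can be recovered from $2k+1$ nonadaptive products.
\item Suppose $L=U\Sigma U^\top$ with $\Sigma\in\R^{k\times k}$ invertible, and the rows of $U$ contain $k+2$ disjoint bases of $\R^k$. With probability one, $D$ and $L$ can be recovered from $k+2$ Gaussian products.
\end{enumerate}
Both decoders use a polynomial number of arithmetic operations.
\end{proposition}

\begin{proof}
\emph{Part 1.} Let $\Lambda=\diag(1,\dots,n)$, draw a Gaussian $x$, and query $x,\Lambda x,\dots,\Lambda^{2k}x$. The matrix $K=A\Lambda-\Lambda A=L\Lambda-\Lambda L$ is skew-symmetric of rank $m\le2k$. Write $K=VSV^\top$ with $V\in\R^{n\times m}$. For $X=[x,\dots,\Lambda^{2k-1}x]$, the queries give $KX$ and $X^\top K=-(KX)^\top$.

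By the Cauchy--Binet formula, the leading $m\times m$ minor of $V^\top X$ equals $\sum_{|I|=m}\det(V_I)\,v_I\prod_{i\in I}x_i$, where each $v_I$ is a nonzero Vandermonde determinant. This polynomial is not zero, so~\eqref{eq:nys} yields $K$ almost surely. Now $A_{ij}=K_{ij}/(j-i)$ for $i\ne j$, and $Ax$ determines the diagonal.

\emph{Part 2.} Let $s=k+2$ and let $\Omega\in\R^{n\times s}$ be Gaussian. Put $Y=A\Omega$ and $G=U^\top\Omega$. Write $\omega_i,y_i,u_i$ for the transposed rows of $\Omega,Y,U$, so that $y_i=D_{ii}\omega_i+G^\top\Sigma u_i$. For a skew-symmetric $J\in\R^{s\times s}$, the diagonal drops out of
\[
y_i^\top J\omega_i=u_i^\top(\Sigma GJ)\,\omega_i .
\]
The vectors $u_i\otimes\omega_i$ span $\R^{ks}$ if $\omega_i=e_a$ on the $a$th basis. Hence they span it for almost every $\Omega$. The linear system $y_i^\top J\omega_i=0$, $1\le i\le n$, is therefore equivalent to $GJ=0$.

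Since $\dim\ker G=2$, this system has a nonzero solution $J$, whose range is $\ker G$. It satisfies $Jy_i=D_{ii}J\omega_i$. Some basis avoids row $i$, so $e_i\notin\range U$. Thus $\omega_i\notin\range G^\top$ and $J\omega_i\ne0$ almost surely. This determines $D$, and~\eqref{eq:nys} gives $L$ from $L\Omega=Y-D\Omega$.
\end{proof}

\begin{rmk}
Part 2 applies to almost every $U$ when $n\ge k(k+2)$. In that case $\mathcal A_{n,k}$ has dimension $n(k+1)-k(k-1)/2$. A sketch with $k+1$ columns lies in a space whose dimension is smaller by $k$, so $k+2$ is the least sketch size for generic matrices.

This parameter count does not describe the worst case. For $k=3$, the class $\mathcal A^+_{6,3}$ contains an open set of symmetric $6\times6$ matrices, as shown below. Five products cannot identify such a matrix, even after it is padded with zeros to any size.
\end{rmk}

\begin{rmk}
It is tempting to choose the diagonal $D'$ that minimizes the rank of $Y-D'\Omega$ and then apply~\eqref{eq:nys}. This can fail with as many as $2k-1$ products. Let $A$ be the direct sum of $k$ all-ones blocks of order two, so that $\rank(A-D')\ge k$ for every $D'$. If $\Omega$ is Gaussian with fewer than $2k$ columns, there is almost surely a $z\in\ker\Omega^\top$ with no zero entry. Choose $D'$ so that the $i$th block of $A-D'$ is
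\[
\begin{pmatrix}z_{2i-1}/z_{2i}&1\\1&z_{2i}/z_{2i-1}\end{pmatrix}.
\]
Then $A-D'$ has rank $k$ and its range contains $z$. Hence $\rank(Y-D'\Omega)<k$, and the explanation of least rank is wrong.
\end{rmk}

The optimal decoder must therefore select among consistent matrices in another way. Let $q(n,k)$ be the least $s$ for which some algorithm, using at most $s$ products, returns each $A\in\mathcal A_{n,k}$ exactly with probability at least $1/2$. The algorithm may be randomized and adaptive, and its computations may be arbitrary measurable maps.

\begin{theorem}[Matrix--vector complexity of LRPD recovery]\label{thm:exact}
Let $n,k\ge1$. If $k+1$ is not a triangular number, then
\[
q(n,k)=\min\{n,\ell(k)\}.
\]
If it is triangular, then $\min\{n,\ell(k)\}\le q(n,k)\le\min\{n,\ell(k)+1\}$. The upper bounds are attained with probability one by nonadaptive Gaussian queries. The lower bound holds even on $\mathcal A^+_{n,k}$, and for any positive success probability.
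\end{theorem}

The proof needs three lemmas. The first is the source of the square root in~\eqref{eq:ell}.

\begin{lemma}[Strictly diminishing information]\label{lem:drop}
Let $\mathcal S$ be a linear space of symmetric $d\times d$ matrices, and let $x_1,x_2,\dots$ be independent Gaussian vectors. The dimension of
\[
\mathcal S_j=\{S\in\mathcal S: Sx_1=\dots=Sx_j=0\}
\]
is almost surely a constant $c_j$. Put $\delta_j=c_{j-1}-c_j\ge0$. If $c_{j-1}>0$, then $\delta_j\ge\delta_{j+1}+1$.
\end{lemma}

\begin{proof}
A matrix whose entries are polynomials in the $x_i$ attains its maximal rank almost surely, which gives the first claim. Condition on $x_1,\dots,x_{j-1}$. For $x\in\R^d$, let $\mathcal F(x)$ be the space of linear functionals $S\mapsto z^\top Sx$ on $\mathcal S_{j-1}$, where $z\in\R^d$. Since $x_j$ and $x_{j+1}$ are exchangeable, almost surely
\[
\dim\mathcal F(x_j)=\dim\mathcal F(x_{j+1})=\delta_j,\qquad
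\dim\bigl(\mathcal F(x_j)+\mathcal F(x_{j+1})\bigr)=\delta_j+\delta_{j+1}.
\]
By symmetry of $S$, both spaces contain $S\mapsto x_{j+1}^\top Sx_j$. This functional is almost surely nonzero when $\mathcal S_{j-1}\ne0$. Hence $\delta_j+\delta_{j+1}\le2\delta_j-1$.
\end{proof}

Let $\mathcal U\subset\R^n$ have dimension $k<n$, and let the columns of $Q$ be an orthonormal basis of $\mathcal U^\perp$. Define
\[
\mathcal S=\{Q^\top\Delta Q:\Delta\text{ diagonal}\},\qquad
\mathcal T_{\mathcal U}=\{H=H^\top: Q^\top HQ\in\mathcal S\}.
\]
If the columns of $U$ form a basis of $\mathcal U$, then $\mathcal T_{\mathcal U}$ consists of the matrices $\Delta+UX^\top+XU^\top$. This is the usual linearization of the factor model~\cite{shapiro}.

\begin{lemma}[The linearized problem]\label{lem:linear}
Fix $\mathcal U$, and let $\Omega$ be Gaussian with $s$ columns. Almost surely, the space $\{H\in\mathcal T_{\mathcal U}:H\Omega=0\}$ is zero if $s=\ell(k)$. It has dimension at most one if $s=\ell(k)-1$ and $k+1$ is not triangular.
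\end{lemma}

\begin{proof}
Write $s=k+j$ and $G=U^\top\Omega$. Almost surely $G$ has rank $k$. Let $N$ be an orthonormal basis of $\ker G$, chosen as a function of $G$. Since $Q^\top\Omega$ is independent of $G$, we have $\Omega N=Q[x_1,\dots,x_j]$ with independent Gaussian $x_i$.

If $H\in\mathcal T_{\mathcal U}$ and $H\Omega=0$, then $Q^\top HQ\in\mathcal S_j$. Moreover $\R^n=\range\Omega+\range Q$, so such a symmetric $H$ is determined by $Q^\top HQ$. The dimension in question is thus at most $c_j$.

We claim that $c_1\le k$. In the definition of $\mathcal S$ we may take $\Delta_{ii}=0$ whenever row $i$ of $Q$ vanishes. The other entries of $Qx_1$ are almost surely nonzero, so $\Delta\mapsto\Delta Qx_1$ is injective. The equation $Q^\top\Delta Qx_1=0$ says that $\Delta Qx_1\in\mathcal U$, which proves the claim.

Suppose $c_{r+1}>0$. Lemma~\ref{lem:drop} gives $\delta_{r+2}\ge1$, $\delta_{r+1}\ge2$, \dots, $\delta_2\ge r+1$. Then $k\ge c_1\ge(r+1)(r+2)/2$, contrary to the choice of $r$. Hence $c_{r+1}=0$.

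Suppose next that $c_r\ge2$. Then $\delta_{r+1}\ge2$, and in the same way
\[
k\ge c_1\ge2+3+\dots+(r+1)=\frac{(r+1)(r+2)}2-1 .
\]
By the choice of $r$, equality holds and $k+1$ is triangular.
\end{proof}

One generic measurement separates finitely many candidates, a standard device in algebraic compressed sensing~\cite{breiding}. For symmetric matrices, one product can even resolve a curve of candidates. We use the following facts from real algebraic geometry~\cite{bcr,dries}.
\begin{itemize}
\item A semialgebraic surjection has a semialgebraic right inverse.
\item The domain of a semialgebraic map is a finite disjoint union of connected semialgebraic $C^1$ manifolds, on each of which the map is $C^1$.
\item A semialgebraic set of dimension at most one is a finite union of points and semialgebraic analytic arcs.
\end{itemize}

\begin{lemma}[One product resolves a curve]\label{lem:curve}
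Let $\mathcal C$ be a semialgebraic set of symmetric matrices of dimension at most one. There is a decoder that recovers each $A\in\mathcal C$ from one Gaussian product $Ax$ with probability one.
\end{lemma}

\begin{proof}
Call $A\in\mathcal C$ exceptional if the rank-one differences $A'-A$, $A'\in\mathcal C$, have infinitely many distinct ranges.

Suppose $A$ is not exceptional. The kernels of its rank-one differences form finitely many hyperplanes. The kernels of its differences of rank at least two sweep out a semialgebraic set of dimension at most $1+(n-2)$. Hence, almost surely, no other member of $\mathcal C$ agrees with $A$ on $x$.

We show that there are finitely many exceptional points. If $A$ is exceptional, a single arc $\gamma$ of $\mathcal C$ supplies infinitely many of the ranges. The condition $\rank(\gamma-A)\le1$ then holds on an infinite semialgebraic set of parameters, hence on an interval. By analyticity of the minors, it holds on the whole arc. Choose three points $A+\sigma_av_av_a^\top$ of $\gamma$, with $\sigma_a=\pm1$ and $v_1,v_2,v_3$ pairwise nonparallel.

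Let $A+F$, with $F\ne0$, be another exceptional point arising from this arc. Then $\rank(F-\sigma_av_av_a^\top)\le1$ for $a=1,2,3$. If $F$ had rank one, all $v_a$ would be parallel. So $F$ has rank two and its range contains each $v_a$. Singularity of $F-\sigma_av_av_a^\top$ on this plane gives $v_a^\top F^\dagger v_a=\sigma_a$. A quadratic form on a plane is determined by its values in three directions, so $F$ is unique. Each arc therefore contributes at most two exceptional points.

The decoder returns an exceptional point consistent with $Ax$ if there is one, and otherwise any consistent point of $\mathcal C$. If $A$ is not exceptional, it is almost surely the only consistent point. If it is exceptional, $x$ almost surely separates it from the finitely many other exceptional points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Reduction to tangent spaces.} Since $n$ Gaussian products always suffice, assume $n>\ell(k)$ for the upper bound. Choose semialgebraic maps on $\mathcal A_{n,k}$ such that
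\[
A=D(A)+U(A)\,\Sigma(A)\,U(A)^\top,
\]
where $D(A)$ is diagonal, $U(A)\in\R^{n\times k}$, and $\Sigma(A)$ is a diagonal sign matrix. Partition $\mathcal A_{n,k}$ into finitely many connected semialgebraic $C^1$ manifolds on which these maps are $C^1$. On each piece $\Sigma$ is constant.

Write $T_A$ for the tangent space at $A$ of the piece containing $A$. Differentiating the identity above shows that $T_A\subset\mathcal T_{\mathcal U}$ for any $k$-dimensional $\mathcal U\supset\range U(A)$. This holds at every $A$, with no genericity assumption.

\emph{The decoder.} Take $s=\ell(k)-1$ if $k+1$ is not triangular, and $s=\ell(k)$ otherwise. Query a Gaussian $\Omega\in\R^{n\times s}$ and an independent Gaussian $x$. From $Y=A\Omega$ form the semialgebraic set
\[
\mathcal C=\bigl\{A'\in\mathcal A_{n,k}:\ A'\Omega=Y,\ \ \dim\{H\in T_{A'}:H\Omega=0\}\le1\bigr\}.
\]
By the implicit function theorem, the part of $\mathcal C$ in each piece is locally contained in a $C^1$ curve. So $\dim\mathcal C\le1$. The input $A$ is fixed before $\Omega$ is drawn, so Lemma~\ref{lem:linear} gives $A\in\mathcal C$ almost surely.

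Since $x$ is independent of $\mathcal C$, Lemma~\ref{lem:curve} recovers $A$ from $Ax$, for a total of $s+1$ products. All sets involved are semialgebraic uniformly in the data. The decoder can therefore be taken semialgebraic, and hence measurable.

\emph{An open set of factor models.} Let $m=\min\{n,\ell(k)\}$. We show that $\mathcal A^+_{m,k}$ contains an open set $\mathcal O$ of symmetric matrices. This is clear if $m\le k$. Otherwise $d=m-k\le r+1$, so $d(d+1)/2\le m$.

Choose $Q_0\in\R^{m\times d}$ whose rows include every $e_a^\top$ and every $(e_a+e_{a'})^\top$ with $a<a'$. The matrices $Q_0^\top\Delta Q_0$ are then all the symmetric $d\times d$ matrices. Let $U$ be a basis of $\mathcal U=(\range Q_0)^\perp$. The derivative of $(D,U)\mapsto D+UU^\top$ at $(I,U)$ has range $\mathcal T_{\mathcal U}$, which is the whole space. The submersion theorem gives $\mathcal O$. After padding with zeros, an algorithm for $\mathcal A^+_{n,k}$ becomes an algorithm for $\mathcal O$.

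\emph{The lower bound.} Run a deterministic algorithm with $m-1$ queries on a matrix $A$ from the $m\times m$ Gaussian orthogonal ensemble. We may take its queries to be orthonormal. We use the standard invariance argument; see, e.g.,~\cite{simchowitz}.

Given the first answer, the compression of $A$ to the orthogonal complement of the first query is again a Gaussian orthogonal matrix. By induction the same holds after each query. So, given all answers, $z^\top Az$ has a density, where $z$ is a unit vector orthogonal to all queries. The algorithm is thus correct only on a Lebesgue null set. By Fubini's theorem, a randomized algorithm succeeds with probability zero on almost every $A\in\mathcal O$.
\end{proof}

\section{Randomized LRPD decomposition from a single sketch}

We now allow $A$ to be only approximately LRPD. Let $\Omega\in\R^{n\times s}$ be Gaussian and let $Y=A\Omega$, with transposed rows $\omega_i$ and $y_i$. For any diagonal $D$, the sketch of $A-D$ is $Y-D\Omega$. An alternating method therefore needs no further products. The difficulty is that its iterates depend on $\Omega$.

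Algorithm~\ref{alg:single} alternates two steps. The low-rank step builds a weight matrix $W$ that suppresses the singular directions of $Y-D\Omega$ above a level $\tau$. The diagonal step regresses $y_i$ on $\omega_i$ in the metric $W$.

With $W=I$, the second step is the estimator of Bekas, Kokiopoulou, and Saad~\cite{bekas}. The weights are those of iteratively reweighted least squares for the log-determinant surrogate of rank~\cite{mohan}; see also~\cite{fornasier}, and~\cite{kummerle} for a local convergence theory in matrix completion. The final Nystr\"om step is regularized because $A-D$ may be indefinite, a difficulty studied in~\cite{park}. Each iteration costs $O(ns^2+s^3)$ operations.

\begin{algorithm}
\caption{Single-Sketch Alternating Low-Rank then Diagonal}
\label{alg:single}
\begin{algorithmic}[1]
\REQUIRE $\Omega$, $Y=A\Omega$, diagonal $D_0$, level $\tau_0>0$, iterations $T\ge1$
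\ENSURE Diagonal $D_T$ and a diagonal plus rank-$s$ approximation $M$
\FOR{$t=0$ \TO $T-1$}
\STATE $Z\gets Y-D_t\Omega$, \quad $W\gets(I+\tau_t^{-2}Z^\top Z)^{-1}$ \COMMENT{Low-rank step}
\STATE $(D_{t+1})_{ii}\gets\omega_i^\top Wy_i/\omega_i^\top W\omega_i$, \quad $i=1,\dots,n$ \COMMENT{Diagonal step}
\STATE $\tau_{t+1}\gets\tau_t/2$
\ENDFOR
\STATE $Z\gets Y-D_T\Omega$, \quad $B\gets\Omega^\top Z$, \quad $\nu\gets s^5\tau_T$
\RETURN $D_T$ and $M=D_T+ZB(B^2+\nu^2I)^{-1}Z^\top$
\end{algorithmic}
\end{algorithm}

Fix any decomposition
\[
A=D^*+L+E,\qquad L=U\Sigma U^\top,\qquad U^\top U=I_k,
\]
where $D^*$ is diagonal and $\Sigma$ and $E$ are symmetric. We take $\diag(E)=0$, since moving the diagonal of $E$ into $D^*$ only reduces $\|E\|_F$. With $u_i^\top$ the rows of $U$, put
\[
\eta=\|E\|_F,\qquad \mu_i=\|u_i\|^2,\qquad \mu=\max_i\mu_i,\qquad \kappa=1+\mu s\log s .
\]
The letter $C$ denotes absolute constants that may change from line to line.

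\begin{theorem}[Global convergence from one sketch]\label{thm:alt}
There are absolute constants $C_0,C_1\ge1$ with the following property. Suppose that $s=k+p$, where $p\ge1$ and
\begin{equation}\label{eq:over}
p\ge C_0\,\kappa\log s .
\end{equation}
With probability at least $9/10$, for every $D_0$, every $\tau_0\ge4\|(D_0-D^*)\Omega\|_2$, and every $T\ge1$ such that $\tau_T=2^{-T}\tau_0\ge C_1s\eta/\sqrt p$, Algorithm~\ref{alg:single} satisfies
\[
\|D_T-D^*\|_F\le C\sqrt{\kappa/p}\;\tau_T,\qquad \|A-M\|_F\le Cs^6\,\tau_T .
\]
\end{theorem}

If $E=0$, both errors decay like $2^{-T}$. Otherwise, stopping at the last admissible $T$ gives
\[
\|D_T-D^*\|_F\le C\sqrt\kappa\,(s/p)\,\eta,\qquad \|A-M\|_F\le Cs^7\eta .
\]
These bounds involve neither $n$, nor $D^*$, nor the spectrum of $L$. We have not optimized the powers of $s$.

The proof compares $W$ with the weight that would be used if $L$ were known. Let $G=U^\top\Omega$ and
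\[
W^*_\tau=(I+\tau^{-2}G^\top\Sigma^2G)^{-1}.
\]
Order the eigenvectors of $G^\top\Sigma^2G$ by increasing eigenvalue, as a function of $G$. Let $\Pi_j$ project onto the first $j$ of them. The first $p$ eigenvalues vanish, so $W_\tau^*$ is a nonnegative combination of $\Pi_p,\dots,\Pi_s$. Hence, for all $\tau>0$,
\begin{equation}\label{eq:b}
\tr W^*_\tau\ge p,\qquad \omega_i^\top W^*_\tau\omega_i\ge\frac{\tr W^*_\tau}{b_i},\qquad\text{where } b_i=\max_{p\le j\le s}\frac{j}{\|\Pi_j\omega_i\|^2}.
\end{equation}

Let $\mathcal G$ be the set of rows with $b_i\le22$ and $\|\omega_i\|^2\le4s$, and let $\theta=\sqrt{8\log s}$. Let $\rho_i^\top$ be the rows of $E\Omega$. Put $\xi_i=(u_i,\rho_i/\eta)\in\R^{k+s}$, where quotients by $\eta$ are read as zero if $\eta=0$. Finally, define the tensor
\[
\Psi(W)=\sum_{i=1}^n\frac{\xi_i\otimes\omega_i\otimes\omega_i\otimes\omega_i}{\omega_i^\top W\omega_i}.
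\]
The next lemma, proved in Appendix~\ref{app:sketch}, contains all the randomness we need.

\begin{lemma}[Properties of the sketch]\label{lem:sketch}
If~\eqref{eq:over} holds with $C_0$ large enough, then with probability at least $9/10$ all of the following hold, with $C$ independent of $C_0$.
\begin{enumerate}
\item[(i)] $\sum_{i\in\mathcal G}(u_i^\top X\omega_i)^2\le C\kappa\|X\|_F^2$ for all $X\in\R^{k\times s}$.
\item[(ii)] $\sum_i\mu_i(|\omega_i^\top x|-\theta)_+^2\le C\kappa$ for all unit vectors $x$.
\item[(iii)] $\sum_{i\notin\mathcal G}\mu_ib_i(1+\|\omega_i\|^2)\le1$.
\item[(iv)] $\sum_i(1+b_i)\|\rho_i\|^2(s+\|\omega_i\|^2)\le Cs^2\eta^2$ and $\|\Omega^\top E\Omega\|_F\le Cs\eta$. Also $\rank G=k$ and $\|G^\dagger\|_F^2\le s$.
\item[(v)] $\|\Psi(W)\|_F\le Cs^5$ for every $W\succeq0$ with $\tr W=1$ and $\omega_i^\top W\omega_i\ge1/(4b_i)$ for all $i$.
\end{enumerate}
\end{lemma}

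\begin{proof}[Proof of Theorem~\ref{thm:alt}]
We work on the event of Lemma~\ref{lem:sketch} and prove by induction that
\begin{equation}\label{eq:inv}
\|(D^*-D_t+E)\Omega\|_2\le\tau_t/2,\qquad 0\le t\le T .
\end{equation}

\emph{Base step.} By (iv), $\|E\Omega\|_2\le C\sqrt s\,\eta\le Cs\eta/\sqrt p$. This is at most $\tau_0/4$ if $C_1$ is large, which gives~\eqref{eq:inv} for $t=0$.

\emph{Comparison of the weights.} Assume~\eqref{eq:inv} for some $t<T$, and write $\tau=\tau_t$. Then $\|Z-L\Omega\|_2\le\tau/2$. The quadratic forms $\tau^2\|x\|^2+\|Zx\|^2$ and $\tau^2\|x\|^2+\|L\Omega x\|^2$ are therefore within a factor of two of each other. Inverting gives
\[
\tfrac12W^*_\tau\preceq W\preceq2W^*_\tau .
\]
Put $w=\tr W$, $a_i=\omega_i^\top W\omega_i$, and $X=\Sigma GW$. From~\eqref{eq:b} and $\Sigma GW_\tau^*G^\top\Sigma\preceq\tau^2I$, we obtain
\begin{equation}\label{eq:comp}
w\ge\frac p2,\qquad a_i\ge\frac{w}{4b_i},\qquad \|\Sigma GW^{1/2}\|_2^2\le2\tau^2,\qquad \|X\|_F^2\le2\tau^2w .
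\end{equation}
Apart from $0\prec W\preceq I$, these are the only properties of $W$ used below. This is why the dependence of $W$ on $\Omega$ does no harm.

\emph{The new diagonal error.} Since $y_i=D^*_{ii}\omega_i+G^\top\Sigma u_i+\rho_i$, we have
\[
(D_{t+1}-D^*)_{ii}=\alpha_i+\beta_i,\qquad \alpha_i=\frac{u_i^\top X\omega_i}{a_i},\qquad\beta_i=\frac{\rho_i^\top W\omega_i}{a_i}.
\]
The Cauchy--Schwarz inequality in the metric $W$, together with~\eqref{eq:comp}, gives
\begin{equation}\label{eq:point}
\alpha_i^2\le\frac{16\tau^2\mu_ib_i}{p},\qquad \beta_i^2\le\frac{8b_i\|\rho_i\|^2}{p}.
\end{equation}
By (i) and~\eqref{eq:comp},
\begin{equation}\label{eq:good}
\sum_{i\in\mathcal G}\alpha_i^2\le\frac{C\kappa\|X\|_F^2}{w^2}\le\frac{C\kappa\tau^2}{p}.
\end{equation}
By~\eqref{eq:point}, (iii), and (iv), we also have $\sum_{i\notin\mathcal G}\alpha_i^2\le16\tau^2/p$ and $\sum_i\beta_i^2\le Cs\eta^2/p$. Since $s\eta^2\le\tau^2$, it follows that
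\begin{equation}\label{eq:frob}
\|D_{t+1}-D^*\|_F^2\le C\kappa\tau^2/p .
\end{equation}

\emph{Induction step.} Let $x$ be a unit vector. Using $|\omega_i^\top x|\le\theta+(|\omega_i^\top x|-\theta)_+$, and then~\eqref{eq:point}, \eqref{eq:good}, and (ii), we get
\[
\sum_{i\in\mathcal G}\alpha_i^2(\omega_i^\top x)^2
\le2\theta^2\sum_{i\in\mathcal G}\alpha_i^2+\frac{C\tau^2}p\sum_i\mu_i(|\omega_i^\top x|-\theta)_+^2
\le\frac{C\kappa\log s}{p}\,\tau^2 .
\]
Also $\sum_{i\notin\mathcal G}\alpha_i^2\|\omega_i\|^2\le16\tau^2/p$ by (iii), and $\sum_i\beta_i^2\|\omega_i\|^2\le Cs^2\eta^2/p$ by (iv). Hence
\[
\|(D^*-D_{t+1}+E)\Omega\|_2\le C\sqrt{\frac{\kappa\log s}p}\;\tau+\frac{Cs\eta}{\sqrt p}\le\frac\tau4
\]
once $C_0$ and $C_1$ are large. This proves~\eqref{eq:inv}. The first claim of the theorem is~\eqref{eq:frob} with $t=T-1$.

\emph{The error in the core matrix.} Let $H=D^*-D_T+E$ and $F=H\Omega$. Then $\|H\|_F\le C\tau_T$ and $\|F\|_F\le\sqrt s\,\tau_T$. Take $W,w,X$ from the last iteration. The matrix
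\[
\Omega^\top(D_T-D^*)\Omega=\sum_i(\alpha_i+\beta_i)\,\omega_i\omega_i^\top
\]
is the contraction of the first two indices of $\Psi(W/w)$ with the matrix obtained by stacking $X/w$ on $\eta W/w$. The stacked matrix has Frobenius norm at most $C\tau_T$, by~\eqref{eq:comp} and $\eta\le\tau_T$. Also $W/w$ satisfies the hypothesis of (v). With (iv), this gives
\[
\|\Omega^\top F\|_F\le Cs^5\tau_T=C\nu .
\]

\emph{The Nystr\"om step.} Let $P=U(G^\dagger)^\top$, so that $P\Omega^\top L=L$ and $\|P\|_F^2\le s$. Since $Z=L\Omega+F$, we have
\[
Z=PB+F',\qquad L=P(B-\Omega^\top F)P^\top,\qquad\text{where }F'=F-P\Omega^\top F .
\]
Here $\|F'\|_F\le C\sqrt s\,\nu$. With $f(\lambda)=\lambda/(\lambda^2+\nu^2)$, expanding gives
\begin{align*}
Zf(B)Z^\top-L={}&P\bigl(B^2f(B)-B+\Omega^\top F\bigr)P^\top\\
&+PBf(B)F'^\top+F'Bf(B)P^\top+F'f(B)F'^\top .
\end{align*}
For real $\lambda$ we have $|\lambda^2f(\lambda)-\lambda|\le\nu/2$, $|\lambda f(\lambda)|\le1$, and $|f(\lambda)|\le1/(2\nu)$. As $B$ is symmetric, each of the four terms has Frobenius norm at most $Cs\nu$. Finally $A-M=H+L-Zf(B)Z^\top$, so $\|A-M\|_F\le Cs^6\tau_T$.
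\end{proof}

\begin{rmk}
The rank $k$ is not an input to the algorithm. Overestimating $\tau_0$ costs a logarithmic number of extra iterations and no extra products. If $D^*,L\succeq0$ and $D_0=0$, any $\tau_0\ge4\|\Omega\|_2\max_iA_{ii}$ is valid. In the noisy case, choosing $T$ requires an upper bound on $\eta$, and the final error is proportional to that bound.
\end{rmk}

\section{Applications}

The synthetic tests in~\cite{yeon} use low-rank parts with Gaussian factors. For such a matrix with $n=150$ and $k=8$, Proposition~\ref{prop:fast} gives exact recovery from $10$ products in total. The experiment of that size in~\cite{yeon} spends $30$ products per iteration. For $k=8$ and any $n\ge12$, the worst case is exactly $12$ products by Theorem~\ref{thm:exact}.

The range of a Gaussian factor is uniformly distributed, so $\mu\le C(k+\log n)/n$ with high probability. Theorem~\ref{thm:alt} then applies with $s=k+O(\log k)$ when $n\ge k^2\log k$ and $k\ge2$. It applies with $s=(1+o(1))k$ when $k\to\infty$ and $n/(k\log^2k)\to\infty$.

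To model market sectors, \cite{yeon} also replaces $D$ by a block-diagonal matrix, without analysis. Fix a known partition of $\{1,\dots,n\}$ into blocks of size $b$. Define $q_b(n,k)$ like $q(n,k)$, with $D$ now symmetric and block diagonal.

\begin{theorem}[Block-diagonal corrections]\label{thm:block}
For all $b,k\ge1$ and every multiple $n$ of $b$,
\[
q_b(n,k)\le k+\sqrt{(b+1)k}+b+1 .
\]
If $k$ is large enough in terms of $b$, and $n\ge k+\sqrt{(b+1)k}$, then
\[
q_b(n,k)\ge k+\sqrt{(b+1)k}-b(b+1).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} We may assume $n>k$. We follow Section~2 with $\Delta$ block diagonal, and only the estimate $c_1\le k$ has to be replaced. We claim that $c_b\le k(b+1)/2$.

Let $Q_a$ be the rows of $Q$ in block $a$. In the definition of $\mathcal S$, we may assume that $\range\Delta_a\subset\range Q_a$. Put $X=[x_1,\dots,x_b]$. Almost surely $\range(Q_aX)=\range Q_a$, so $\range(\Delta_aQ_aX)=\range\Delta_a$.

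Let $\mathcal U_a$ consist of the vectors of $\mathcal U$ that vanish on blocks $1,\dots,a-1$. Let $k_a\le b$ be the dimension of its restriction to block $a$, so that $\sum_ak_a=k$. Suppose $Q^\top\Delta QX=0$ and $\Delta_1=\dots=\Delta_{a-1}=0$. The columns of $\Delta QX$ then lie in $\mathcal U_a$. Hence the symmetric matrix $\Delta_a$ has its range in a fixed space of dimension $k_a$. Summing over blocks gives
\[
c_b\le\sum_a\frac{k_a(k_a+1)}2\le\frac{k(b+1)}2 .
\]
By Lemma~\ref{lem:drop}, $c_{b+j}>0$ implies $c_b\ge(j+1)(j+2)/2$. So $c_{b+j}=0$ for $j=\lfloor\sqrt{(b+1)k}\rfloor$. The decoder of Theorem~\ref{thm:exact} then succeeds with $k+b+j+1$ products.

\emph{Lower bound.} Let $d$ be the largest multiple of $b(b+1)$ not exceeding $\sqrt{(b+1)k}$. For large $d$, Wilson's theorem~\cite{wilson} provides subsets of size $b+1$ of $\{0,\dots,d\}$ that cover each pair exactly once. There are $d(d+1)/(b(b+1))$ of them.

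Identify $\R^d$ with the vectors of sum zero in $\R^{d+1}$. Each subset supports a $b$-dimensional subspace. Use a basis of that subspace as the rows of $Q_0$ in one block. This takes $d(d+1)/(b+1)\le k+d$ rows, and we add zero rows to reach $k+d$.

The matrices $Q_0^\top\Delta Q_0$ include every $(e_i-e_j)(e_i-e_j)^\top$. These span all symmetric matrices on the sum-zero space. As in Theorem~\ref{thm:exact}, the class therefore contains an open set of symmetric matrices of order $k+d$, padded with zeros. So $k+d$ products are necessary.
\end{proof}

Two questions remain open. One is the exact value of $q(n,k)$ when $k+1$ is triangular. The other is whether a polynomial-time decoder can handle every matrix in $\mathcal A_{n,k}$ with substantially fewer than $2k$ products.

\appendix
\section{Derivation of the sketch estimates}\label{app:sketch}

We prove Lemma~\ref{lem:sketch} by intersecting eight events, each of probability at least $0.99$. For large $C_0$, condition~\eqref{eq:over} implies $\mu\le1/2$ and $p\ge102$. Recall that $\sum_i\mu_i=k$.

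\emph{Moments of $b_i$.} Given $G$, the vector $\omega_i$ is Gaussian with mean $G^\top u_i$ and covariance $(1-\mu_i)I$. Shifting a centered Gaussian cannot increase the probability of a centered ball. The chi-square Chernoff bound therefore gives, for $y\ge22$,
\[
\Pr(b_i>y)\le\sum_{j\ge p}\Pr(\chi_j^2\le2j/y)\le\sum_{j\ge p}(2e/y)^{j/2}\le2(2e/y)^{p/2}.
\]
Hence $\E b_i^{16}\le C$. Since $\Pr(\chi^2_s>4s)\le2^{-s}$, we also have $\Pr(i\notin\mathcal G)\le3\cdot2^{-p}$.

\emph{Proof of (i).} The matrices
\[
(u_i\otimes\omega_i)(u_i\otimes\omega_i)^\top\,\mathbf 1\{\|\omega_i\|^2\le4s\}
\]
are independent, positive semidefinite, and of norm at most $R=4\mu s$. The sum of their expectations is at most $I_{ks}$. By the matrix Chernoff inequality~\cite{tropp}, the norm of their sum exceeds $y\ge e$ with probability at most $ks(e/y)^{y/R}$. Take $y=e^2+R\log(100s^2)\le C\kappa$.

\emph{Proof of (ii).} The function $\psi(x)=\bigl(\sum_i\mu_i(|\omega_i^\top x|-\theta)_+^2\bigr)^{1/2}$ is convex. Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^s$ points. The convex hull of $2\mathcal N$ contains the unit ball, so it suffices to bound $\psi(2x)$ for $x\in\mathcal N$.

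For a standard normal $g$ and $a\ge0$, we have $\E(|g|-a)_+^2\le e^{-a^2/2}$. Thus $\E\psi(2x)^2\le4ke^{-\theta^2/8}\le4$. Moreover $\psi(2x)$ is a $2\sqrt\mu$-Lipschitz function of the Gaussian vector $\Omega x$. Gaussian concentration and a union bound give $\max_{x\in\mathcal N}\psi(2x)\le2+C\sqrt{\mu s}$ with probability at least $0.99$.

\emph{Proof of (iii) and (iv).} By H\"older's inequality, the sum in (iii) has expectation at most $Cs^22^{-p/2}$. This is below $0.01$ for large $C_0$.

The vector $\rho_i$ is centered Gaussian with covariance $\|Ee_i\|^2I$. H\"older's inequality therefore bounds the expectation of the sum in (iv) by $Cs^2\eta^2$. Since $\tr E=0$, we have $\E\|\Omega^\top E\Omega\|_F^2=s(s+1)\eta^2$. Finally, $G$ has rank $k$ almost surely and $\E\|G^\dagger\|_F^2=k/(p-1)$~\cite{hmt}. Markov's inequality gives all four bounds.

\emph{Proof of (v).} Write $a_i(W)=\omega_i^\top W\omega_i$ and
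\[
m_i=\mu_i+\eta^{-2}\sum_jE_{ij}^2\|\omega_j\|^2 .
\]
We have $\sum_i(\E m_i^2)^{1/2}\le Cs$. By H\"older's and Markov's inequalities, there is an absolute $C_2$ such that $\sum_im_i\|\omega_i\|^{10}(4b_i)^4\le C_2s^6$ with probability at least $0.99$. On this event, every $W$ in (v) belongs to
\[
\mathcal W=\Bigl\{W\succeq0:\ \tr W=1,\ \ \min_ia_i(W)>0,\ \ \sum_i\frac{m_i\|\omega_i\|^{10}}{a_i(W)^4}\le C_2s^6\Bigr\}.
\]
It remains to show that $\E\sup_{\mathcal W}\|\Psi\|_F\le Cs^5$, where an empty supremum is zero.

Replace each $\omega_i$ by $\varepsilon_i\omega_i$, with independent random signs $\varepsilon_i$. This changes neither the law of $\Omega$ nor the set $\mathcal W$. Condition on $\Omega$. The two components of $\Psi(W)$ become
\[
\sum_i\varepsilon_ih_i\,u_i\otimes\omega_i^{\otimes3},\qquad
\frac1\eta\sum_{i\ne j}\varepsilon_i\varepsilon_jh_iE_{ij}\,\omega_j\otimes\omega_i^{\otimes3},\qquad h_i=\frac1{a_i(W)}.
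\]
Here we used $\diag(E)=0$. For arbitrary coefficients $h_i$, their total expected squared norm is at most $2\sum_im_i\|\omega_i\|^6h_i^2$.

For $W,W'\in\mathcal W$ we have $a_i(W)\le\|\omega_i\|^2$ and
\[
\Bigl(\frac1{a_i(W)}-\frac1{a_i(W')}\Bigr)^2\le\frac{\|W-W'\|_F^2\,\|\omega_i\|^4}2\Bigl(\frac1{a_i(W)^4}+\frac1{a_i(W')^4}\Bigr).
\]
By the definition of $\mathcal W$, the $L^2$ norm of $\Psi(W)$ over the signs is at most $Cs^3$. Likewise, that of $\Psi(W)-\Psi(W')$ is at most $Cs^3\|W-W'\|_F$.

By hypercontractivity, the $L^q$ norm of a vector-valued polynomial of degree two in random signs is at most $q-1$ times its $L^2$ norm, for $q\ge2$. The increments of $\|\Psi\|_F$ are therefore subexponential at scale $Cs^3\|W-W'\|_F$. The set $\mathcal W$ lies in a Euclidean unit ball of dimension at most $s^2$, so its covering number at radius $z\le2$ is at most $(6/z)^{s^2}$. The entropy bound for subexponential processes~\cite[Chapter~11]{lt} gives
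\[
\E_\varepsilon\sup_{W\in\mathcal W}\|\Psi(W)\|_F\le Cs^3\Bigl(1+\int_0^2s^2\log(6/z)\,dz\Bigr)\le Cs^5 .
\]
Averaging over $\Omega$ and applying Markov's inequality completes the proof.

\end{document}
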